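# Realizing finite-dimensional stationary sequences by stationary countable Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional observable operator model need not be equivalent to a hidden Markov model with finitely many states. We prove that every stationary, discrete-time process of finite dimension, with values in an arbitrary measurable space, is generated exactly by a *stationary* hidden Markov model with *countably* many states. The return times of the hidden chain have exponential tails, and its state has finite entropy. No strict positivity, continuity or mixing is assumed. In particular, every ergodic process of this kind is regenerative. In continuous time, the result applies to the sequence of path segments of any fixed length. A three-dimensional example shows that the hidden states cannot in general be chosen in the predictor space.

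**key words:** observable operator models, hidden Markov models, realization problem, regeneration

## 1 Introduction.

Observable operator models compute probabilities from products of matrices which may have negative entries. This article shows that, for stationary sequences and finite matrices, the same probabilities are always produced by a stationary Markov chain with countably many states.

We use the framework of Jaeger [11]. Let $X=(X_n)_{n\in\mathbb N}$ take values in a measurable space $(E,\mathfrak B)$. For a word $\bar a=A_0\ldots A_{n-1}$ of measurable sets, write $P(\bar a)=P(X_0\in A_0,\ldots,X_{n-1}\in A_{n-1})$. An *observable operator model* (OOM) consists of a real vector space $V$, linear operators $(\tau_A)_{A\in\mathfrak B}$, a vector $v_0$ and a linear functional $\sigma$ such that

$$P(\bar a)=\sigma\tau_{\bar a}v_0,\qquad \tau_{\bar a}=\tau_{A_{n-1}}\cdots\tau_{A_0}.\tag{1}$$

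The functions $\bar b\mapsto P(\bar a\bar b)$ span the *predictor space*, whose dimension is the *dimension* of $X$. It is finite exactly when $X$ has an OOM with $\dim V<\infty$. For finite $E$ it is also known as the Hankel rank, and our result takes the following form.

**Proposition 1** *Let $X$ be a stationary, finite-dimensional process with values in a finite set. Then there are a stationary Markov chain $(Z_n)$ on a countable set and a map $\Phi$ such that $(\Phi(Z_n))$ has the distribution of $X$. The return time to each state has an exponential moment, and the law $\pi$ of $Z_0$ satisfies $\sum_z\pi_z^s<\infty$ for some $s\in(0,1)$.*

By the last property, the states can be given binary names whose length has an exponential moment. For general $E$, the map $\Phi$ is replaced by random emissions.

**Definition 1** *A* stationary countable hidden Markov model *of $X$ consists of a stationary Markov chain $(Z_n)$ on a countable set, with all $\pi_z=P(Z_0=z)$ positive, and probability measures $\nu_z$ on $(E,\mathfrak B)$, such that $P(A_0\ldots A_{n-1})=\mathbb E\prod_{t<n}\nu_{Z_t}(A_t)$ for all words.*

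**Proposition 2** *(Main result.) Every stationary, finite-dimensional process $(X_n)_{n\in\mathbb N}$ with values in an arbitrary measurable space has a stationary countable hidden Markov model with the following properties.*

1. *The return time to each state has an exponential moment.*
2. *The entropy $-\sum_z\pi_z\log\pi_z$ is finite.*
3. *The chain has finitely many irreducible classes. It is irreducible if $X$ is ergodic, and also aperiodic if $X$ is mixing in the sense of ergodic theory.*

The difficulty lies in the stationarity of the chain. For finite $E$, any process is a function of a countable chain: take the word observed so far as the state. That chain is transient, and its memory grows forever. A stationary countable chain returns to its states, and at each return the future becomes exactly independent of the past.

Three lines of earlier work bear on this result.

The first is the realization problem for hidden Markov models. Gilbert [8] showed that functions of finite chains have finite dimension, and conjectured the converse. Dharmadhikari [5] disproved the conjecture. Fox and Rubin [7] gave further counterexamples and studied the splitting of an observed value into countably many Markovian states. This is the closest earlier work known to us. Heller [10] characterized functions of finite chains by an invariant polyhedral cone. Vidyasagar [19] surveys the subject and gives sufficient conditions involving uniform forgetting of the past. Finite-dimensional processes without finite chains include Jaeger's probability clock [12], and some do not even have a finite-dimensional quantum model [6]. Proposition 1 says that Gilbert's conjecture becomes true when the stationary chain may be countable. To our knowledge this has not been shown before.

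The second is the regenerative representation of Gibbs states and chains with complete connections, due to Lalley [14], Berbee [3], and Comets, Fernández and Ferrari [4]. These results require the conditional law of the next symbol to depend continuously on the past. Finite dimension does not imply this. The Kusuoka measure is a well-known example [13].

The third supplies ideas for the proof. We pass from convergence to exponential convergence by the exterior power argument which Benoist, Fraas, Pautrat and Pellegrini [2] used for quantum trajectories. The plan of cutting a trajectory only at selected, well-behaved times is familiar from Young's towers [20], Sarig's codings [18] and Gouëzel's pivotal times [9].

The proof runs as follows. The operator of a long typical word is almost of rank one (section 2). Hence, in a suitable basis, the operators of many long words are positive matrices. In section 3 we cut the trajectory into such words, by a rule which lets no information pass across a cut. This last property makes the representation exact. Section 4 turns the resulting positive model into a Markov chain. Sections 5 and 6 contain consequences and limits of the result.

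## 2 The operators of long words.

Let $X$ be stationary and of dimension $d<\infty$. We start from the canonical OOM of [11]. Here $V$ is the predictor space, $v_0=P$, $(\tau_Av)(\bar b)=v(A\bar b)$, and $\sigma$ is evaluation at the empty word. By construction and stationarity,

$$\operatorname{span}\{\tau_{\bar a}v_0\}=V,\qquad \operatorname{span}\{\sigma\tau_{\bar b}\}=V^*,\qquad \tau_Ev_0=v_0,\qquad \sigma\tau_E=\sigma.\tag{2}$$

Choose $d$ words $\bar a$ and $d$ words $\bar b$ which give bases in (2). The numbers $\sigma\tau_{\bar b}U\tau_{\bar a}v_0$ are linear coordinates of an operator $U$. We call them its *test entries*.

Let $\nu$ be the law of $X_0$. The test entries $P(\bar aA\bar b)$ of $\tau_A$ are measures in $A$, bounded by $\nu(A)$. By the Radon–Nikodym theorem, $\tau_A=\int_A\tau(x)\,\nu(dx)$ for a bounded measurable operator-valued function $\tau$. For a word $w=x_0\ldots x_{n-1}\in E^n$ put

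$$\tau(w)=\tau(x_{n-1})\cdots\tau(x_0),\qquad p(w)=\sigma\tau(w)v_0.$$

We write $X_{[s,t)}=X_s\ldots X_{t-1}$. By (1), $p$ is the density of $X_{[0,n)}$ with respect to $\nu^n$.

**Proposition 3** *In proving Proposition 2 one may assume, besides (1) and (2), that $E$ is a compact set of operators on $V$, that $\tau(x)=x$, and that $\nu$ has support $E$. This reduction keeps a finite $E$ finite and does not change the hidden chain.*

**Proof.** Put $Y_n=\tau(X_n)$. Let $\nu'$ be the law of $Y_0$ and $E'$ its compact support. The process $Y$ inherits stationarity, ergodicity and mixing from $X$. Its densities with respect to the powers of $\nu'$ are $\sigma y_{n-1}\cdots y_0v_0$, so it has an OOM with operators $\tau'_A=\int_Ay\,\nu'(dy)$. Every $y\in E'$ is a limit of operators $\tau'_A/\nu'(A)$. Hence every $\tau_A$ lies in the linear span of the new operators, and (2) persists.

Suppose that $Y$ has a model as in Definition 1, with emission laws $\nu'_z$. Since $\nu'=\sum_z\pi_z\nu'_z$, each $\nu'_z$ has a density $f_z$ with respect to $\nu'$. Then $\mathbb E\prod_{t<n}f_{Z_t}(y_t)=\sigma y_{n-1}\cdots y_0v_0$ almost everywhere. Substituting $y_t=\tau(x_t)$ shows that the same chain, with emission laws $(f_z\circ\tau)\nu$, is a model of $X$. □

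We make these assumptions through section 4, and extend $X$ to a stationary process indexed by $\mathbb Z$. Fix a Euclidean norm on $V$. The letters $C,c$ denote positive constants which may change from line to line. They depend only on the process and on choices already made.

A test entry of $\tau(w)$ is the density of a measure which is dominated by the law of $X_{[0,n)}$. It therefore lies between $0$ and $p(w)$ almost everywhere, and by continuity for every $w$. Thus, for some $\kappa\ge1$ and all words,

$$\|\tau(w)\|\le Cp(w),\qquad p(uw)\le\kappa\,p(u)p(w).\tag{3}$$

Since $p(x)=1$ for single letters, a subword $u$ of $w\in E^n$ satisfies $p(u)\ge\kappa^{-n}p(w)$. Moreover, if events $B_1,\ldots,B_k$ are determined by $X$ on disjoint finite intervals, then

$$P(B_1\cap\cdots\cap B_k)\le\kappa^k\prod_iP(B_i).\tag{4}$$

For $p(w)>0$ define

$$M(w)=\frac{\tau(w)}{p(w)},\quad \psi(w)=M(w)v_0,\quad \varphi(w)=\sigma M(w),\quad \Delta(w)=\|M(w)-\psi(w)\varphi(w)\|.$$

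All four are uniformly bounded. The column vector $\psi(w)$ predicts what follows $w$, and the row vector $\varphi(w)$ describes what precedes it. For $|w|\ge2$, let $w'$ be $w$ without its first letter and $w''$ be $w$ without its last letter. Put

$$\delta(w)=\Delta(w)+\|\psi(w)-\psi(w')\|+\|\varphi(w)-\varphi(w'')\|.$$

**Proposition 4** *There are $C_0$ and $\theta\in(0,1)$ such that $\mathbb E\,\delta(X_{[0,n)})\le C_0\theta^{2n}$ for all $n\ge2$.*

**Proof.** *Step 1.* We show that $\mathbb E\Delta(X_{[0,n)})\to0$. Take test words $\bar a,\bar b$, with $\bar a$ of length $k$. Let $A$ be the event that $\bar a$ occurs on $[-k,0)$, and $B_n$ the event that $\bar b$ occurs starting at time $n$. The corresponding test entry of $M-\psi\varphi$, evaluated at $X_{[0,n)}$, is

$$P(A\cap B_n\mid X_{[0,n)})-P(A\mid X_{[0,n)})\,P(B_n\mid X_{[0,n)}).$$

This is the conditional expectation, given $X_{[0,n)}$, of
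$$1_A\big(P(B_n\mid X_{[-k,n)})-P(B_n\mid X_{[0,n)})\big).$$
By stationarity its $L^1$ norm is at most $\mathbb E|P(B_0\mid X_{[-k-n,0)})-P(B_0\mid X_{[-n,0)})|$. This tends to zero by martingale convergence.

*Step 2.* For a functional $\lambda$ and a vector $v$, the identity $\sigma Mv_0=1$ gives

$$\lambda(M-\psi\varphi)v=(\lambda Mv)(\sigma Mv_0)-(\lambda Mv_0)(\sigma Mv).$$

Hence $\Delta\le C\|\wedge^2M\|$. Conversely, $\|\wedge^2M\|$ is the product of the two largest singular values of $M$, or zero if $d=1$. The second singular value is at most $\Delta$, so $\|\wedge^2M\|\le C\Delta$. As in [2], consider

$$a_n=\int\|\wedge^2\tau(w)\|^{1/2}\,\nu^n(dw)=\mathbb E\|\wedge^2M(X_{[0,n)})\|^{1/2}.$$

The first expression shows that $a_{m+n}\le a_ma_n$. The second, with step 1, shows that $a_n\to0$. Thus $a_n$ decays exponentially. Since $M$ is bounded, so does $\mathbb E\Delta(X_{[0,n)})$.

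*Step 3.* For a letter $x$, whenever the left sides are defined,

$$\begin{aligned}
p(xw)\big(\psi(xw)-\psi(w)\big)&=p(w)\big(M(w)-\psi(w)\varphi(w)\big)\tau(x)v_0,\\
p(wx)\big(\varphi(wx)-\varphi(w)\big)&=p(w)\,\sigma\tau(x)\big(M(w)-\psi(w)\varphi(w)\big).
\end{aligned}$$

Take norms and integrate. The other two terms of $\delta(X_{[0,n)})$ then have expectation at most $C\,\mathbb E\Delta(X_{[0,n-1)})$. □

In particular, the bounded limits
$$\psi_\infty=\lim_n\psi(X_{[-n,0)}),\qquad\varphi_\infty=\lim_n\varphi(X_{[0,n)})$$
exist almost surely. They extend (1) to infinite pasts and futures.

**Proposition 5** *The following statements hold.*

1. *Let $F,H,G$ be bounded measurable functions, and $n\ge0$. Put $f=\mathbb E[F(X_{(-\infty,0)})\psi_\infty]$ and $g=\mathbb E[G(X_{[0,\infty)})\varphi_\infty]$. Then*
$$\mathbb E\big[F(X_{(-\infty,0)})H(X_{[0,n)})G(X_{[n,\infty)})\big]=\int H(w)\,g\tau(w)f\;\nu^n(dw).\tag{5}$$
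2. *The number $\varphi_\infty\psi_\infty$ is almost surely positive.*
3. *The law of $X$ is a finite mixture of stationary, ergodic, finite-dimensional laws.*

**Proof.** *1.* Suppose that $F$ depends on the last $m$ letters only. For $k\ge m$, the relation $\tau_Ev_0=v_0$ gives
$$\mathbb E[F\psi(X_{[-k,0)})]=\int F(u)\tau(u)v_0\,\nu^m(du).$$
So $f$ equals this integral. The same argument applies to $g$. Thus (5) holds if $F$ and $G$ depend on finitely many letters. A monotone class argument, first in $F$ and then in $G$, gives the general case.

*2.* For $n=0$, (5) says that the joint law of past and future has density $\varphi_\infty\psi_\infty$ with respect to the product of its marginals. A density is positive almost surely under the law which it defines.

*3.* This density is bounded. A shift-invariant event $I$ agrees almost surely with an event of the past, and also with an event of the future. Hence $P(I)\le CP(I)^2$, so the invariant $\sigma$-algebra consists of finitely many atoms. Conditioned on an atom $I$, the process is stationary and ergodic. Formula (5) with $F=1_I/P(I)$ and $G=1$ gives it a finite-dimensional OOM. □

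## 3 Cutting a trajectory into positive words.

In this section $X$ is ergodic.

Choose a point $(\psi_*,\varphi_*)$ in the support of the law of $(\psi_\infty,\varphi_\infty)$ with $\varphi_*\psi_*>0$. In the hyperplane $\{\sigma=1\}$, take a nondegenerate simplex with barycenter $\psi_*$, so small that $\varphi_*$ is positive on it. Its $d$ vertices form a basis of $V$. From now on, entries of vectors and matrices refer to this basis. All entries of $\psi_*$, of $\varphi_*$ and of the matrix $\psi_*\varphi_*$ are strictly positive.

Put
$$\ell(w)=\|\varphi(w)-\varphi_*\|+\Delta(w),\qquad r(w)=\|\psi(w)-\psi_*\|,$$
with both values infinite if $p(w)=0$. By continuity there are $\varepsilon_0>0$ and $\Gamma\ge1$ such that $\ell(w),r(w)<\varepsilon_0$ implies

$$\psi(w)>0,\qquad\varphi(w)>0,\qquad \Gamma^{-1}p(w)\le\tau(w)_{ji}\le\Gamma p(w)\quad\text{for all }i,j.\tag{6}$$

Fix $\varepsilon\in(0,\varepsilon_0)$ such that

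$$\sum_{m\ge1}m^{-2}\,\mathbb E\Big[|\ell(X_{[0,m)})-\varepsilon|^{-1/2}+|r(X_{[0,m)})-\varepsilon|^{-1/2}\Big]<\infty.\tag{7}$$

Almost every $\varepsilon$ qualifies, because the left side has a finite integral over $(0,\varepsilon_0)$. Condition (7) will be used only in section 4.

We think of an integer $t$ as a possible cut between $X_{t-1}$ and $X_t$. Let $(\xi_t)_{t\in\mathbb Z}$ be independent fair coins, independent of $X$. Let $L\ge2$ be an integer to be chosen.

**Definition 2** *A word $w$* opens well *if $\ell(w)<\varepsilon$, and* closes well *if $r(w)<\varepsilon$. It is* good *if it does both. An integer $t$ is*

- *a* candidate *if $\xi_t=1$;*
- steady *if, for all $n\ge L$, the word $X_{[t,t+n)}$ opens well and $X_{[t-n,t)}$ closes well;*
- safe *if it is a steady candidate and no other candidate lies at distance less than $L$.*

**Proposition 6** *For a suitable $L$, the probability that $[0,N)$ contains no safe point is at most $Ce^{-cN}$.*

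**Proof.** *Step 1.* Call $t$ *centered* if
$$\|\psi(X_{[t-L,t)})-\psi_*\|<\varepsilon/2\quad\text{and}\quad\|\varphi(X_{[t,t+L)})-\varphi_*\|<\varepsilon/2.$$
By the choice of $(\psi_*,\varphi_*)$ and Fatou's lemma, there is $a>0$ such that $P(0\text{ is centered})\ge8a$ for all large $L$.

Call the interval with endpoints $s$ and $s+n$ *irregular* if $n\ge L$ and $\delta(X_{[s,s+n)})>\theta^n$. By Proposition 4 this has probability at most $C_0\theta^n$. Take $L$ so large that $\sum_{n\ge L}\theta^n<\varepsilon/2$. Summing the increments of $\varphi$ and $\psi$ shows that a centered point is steady unless it is an endpoint of an irregular interval.

*Step 2.* We show that, with exponentially small exceptional probability, at most $aN/2$ points of $[0,N)$ are such endpoints. The probability that one of these points is an endpoint of an irregular interval longer than $N$ is at most $2NC_0\sum_{n>N}\theta^n$. All other relevant intervals start in $[-N,N)$.

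Suppose that these intervals have more than $aN/2$ endpoints in $[0,N)$. By Vitali's covering lemma there is a disjoint subfamily whose threefold enlargements cover those endpoints. The enlargement of an interval of length $n$ contains at most $4n$ integers. So the lengths $n_i$ in the subfamily satisfy $\sum_in_i\ge aN/8$.

By (4), a prescribed family of this kind consists of irregular intervals with probability at most
$$\prod_i\kappa C_0\theta^{n_i}\le\theta^{aN/16}\prod_i\kappa C_0\theta^{n_i/2}.$$
The sum over all families is at most
$$\theta^{aN/16}\Big(1+\kappa C_0\sum_{n\ge L}\theta^{n/2}\Big)^{2N}.$$
The numbers $a,\kappa,C_0,\theta$ do not depend on $L$. We now fix $L$ so large that this bound also decays exponentially.

*Step 3.* Call an interval of length $D$ *poor* if it contains $[t-L,t+L)$ for fewer than $4aD$ centered points $t$. This event depends only on the letters in the interval. By the ergodic theorem, we can fix $D$ such that its probability is at most $1/(16\kappa)$.

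Let $N\ge D$, and place $m=\lfloor N/D\rfloor$ disjoint intervals of length $D$ in $[0,N)$. By (4), the probability that at least half of them are poor is at most $2^m16^{-m/2}=2^{-m}$. Outside this event, $[0,N)$ contains at least $2aDm\ge aN$ centered points.

*Step 4.* Thus, with exponentially small exceptional probability, $[0,N)$ contains at least $aN/2$ steady points. Given $X$, select at least $aN/(4L)$ of them at mutual distances at least $2L$. The coins make these points safe independently, each with probability $2^{-(2L-1)}$. □

It follows that $P(0\text{ is safe})>0$, and that almost surely the safe points are unbounded in both directions.

The word between two safe points is good. However, we cannot simply cut at the safe points. Whether a point is safe depends on the whole trajectory, so the position of one cut would carry information about letters beyond the next. We use a larger set of cuts, for which each point consults only the two words adjacent to it.

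**Definition 3** *Let $J$ be a finite or infinite interval of integers. Its finite endpoints are called* pinned. *The* run on $J$ *starts with the pinned points and the candidates in $J$, and proceeds in rounds $1,2,\ldots$. In each round, a point $t$ which is still present takes two tests:*

- *the* left test *is passed if there is a nearest present point $s<t$ and $X_{[s,t)}$ closes well;*
- *the* right test *is passed if there is a nearest present point $u>t$ and $X_{[t,u)}$ opens well.*

*All unpinned points which fail a test are then deleted simultaneously. Points which are never deleted are* survivors. *The run is* clean *if, in every round, each pinned point passes the test directed into $J$.*

Two properties hold almost surely.

- (a) A safe point of $J$ at distance at least $L$ from the pinned points survives. Indeed, by induction on the rounds, all these points remain present and have neighbors on both sides. Those neighbors are at distance at least $L$.
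- (b) In a clean run, the word between consecutive survivors is good. Indeed, the two points are neighbors after finitely many rounds, and both pass their tests from then on.

Let $S$ be the set of survivors of the run on $\mathbb Z$. It is a shift-equivariant function of $(X,\xi)$ and contains the safe points. It cuts $X$ into good words, which we call *pieces*.

Let $W_{s,t}$ be the event that the run on $[s,t]$ is clean and has only $s,t$ as survivors. For $w\in E^n$, let $2h(w)$ be the probability, over the coins alone, that $W_{0,n}$ occurs when the letters are $w$. Define

$$T(w)=h(w)\tau(w),\qquad \bar T=\sum_{n\ge1}\int_{E^n}T(w)\,\nu^n(dw).$$

If $h(w)>0$, then $w$ is good. So by (6), all entries of $T(w)$ lie between $\Gamma^{-1}h(w)p(w)$ and $\Gamma h(w)p(w)$. By (a), the event $W_{0,n}$ excludes safe points in $[L,n-L]$. Therefore

$$\int_{E^n}h(w)p(w)\,\nu^n(dw)=\tfrac12P(W_{0,n})\le Ce^{-cn},\tag{8}$$

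and $\bar T$ is finite.

**Proposition 7** *The matrix $\bar T$ is strictly positive. It has strictly positive right and left eigenvectors $\hat f,\hat g$ for the eigenvalue $1$, with $\hat g\hat f=1$. Given $0\in S$, the first $m$ pieces to the right of $0$ have the joint density*

$$\hat g\,T(w_m)\cdots T(w_1)\,\hat f.\tag{9}$$

*The reference measure for each piece is $\nu^n$ on $E^n$, $n\ge1$.*

**Proof.** *Step 1.* Let $F_t$ and $G_t$ be the events that the runs on $(-\infty,t]$ and on $[t,\infty)$ are clean. We claim that for $m\ge0$ and $t_0<\cdots<t_m$,

$$\big\{S\cap[t_0,t_m]=\{t_0,\ldots,t_m\}\big\}=\{\xi_{t_0}=\cdots=\xi_{t_m}=1\}\cap F_{t_0}\cap\bigcap_{i=1}^mW_{t_{i-1},t_i}\cap G_{t_m}.\tag{10}$$

Both sides require all $t_i$ to be candidates, so assume this. Compare the run on $\mathbb Z$ with the $m+2$ separate runs on the right side. As long as no $t_i$ has been deleted, every other point has the same neighbors in both settings, and the same deletions take place. The first deletion of some $t_i$ occurs precisely in the first round in which a pinned point fails an inward test. So all $t_i$ survive if and only if all separate runs are clean, and in that case the survivors agree. This proves (10).

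*Step 2.* The events on the right of (10) involve disjoint sets of coins and disjoint intervals of letters. Take $t_0=0$, integrate out the coins, and apply (5). On the event $0\in S$, the first $m$ pieces have the unnormalized density

$$g\,T(w_m)\cdots T(w_1)\,f,\qquad f=\mathbb E[1_{F_0}\psi_\infty],\quad g=\tfrac12\mathbb E[1_{G_0}\varphi_\infty].\tag{11}$$

Since $S$ is unbounded, integration gives

$$g\bar T^mf=P(0\in S)>0\qquad(m\ge0).\tag{12}$$

In particular $\bar T\ne0$. Its entries are comparable to one another, so they are all positive.

*Step 3.* We show that $f,g\ge0$. On $F_0$, properties (a) and (b) cut the past into infinitely many good words $\ldots u_3u_2u_1$. The vector $\psi(u_k\ldots u_1)$ is a positive multiple of $\tau(u_1)\cdots\tau(u_{k-1})\psi(u_k)$, which is positive by (6). Hence $\psi_\infty\ge0$ on $F_0$, and $f\ge0$. The argument for $g$ is symmetric.

*Step 4.* By (12), $f$ and $g$ are nonzero. Perron's theorem and (12) now force the leading eigenvalue of $\bar T$ to be $1$. Thus $\bar T^k\to\hat f\hat g$ with $\hat f,\hat g$ as stated, and $(g\hat f)(\hat gf)=P(0\in S)$.

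Apply (11) to $m+2k$ pieces, and integrate out the first $k$ and the last $k$. For each choice of the first $k$ lengths, stationarity allows us to move the beginning of the middle $m$ pieces to time $0$. Since $S$ is unbounded in both directions, the density (11) therefore equals
$$g\bar T^k\,T(w_m)\cdots T(w_1)\,\bar T^kf$$
almost everywhere. Let $k\to\infty$ and divide by $P(0\in S)$. □

**Remark 1** *Formula (9) has the shape of (1), but all its matrices are nonnegative. They are scalar multiples of the original observable operators of the pieces. Thus the negative entries have been removed by one change of basis and a grouping of letters into words, without increasing the dimension.*

## 4 Construction of the hidden chain.

We keep the setting of section 3. It remains to generate each piece letter by letter. For finite $E$ the hidden state can store the current piece. For general $E$ we first write the law of a piece as a countable mixture of product measures.

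Partition $E$ by the half-open dyadic cubes of side $2^{-k}$ in the space of $d\times d$ matrices. A product of $n$ nonempty cells is a *box of level* $(n,k)$. There are at most $e^{Cn(k+1)}$ such boxes.

**Proposition 8** *Fix $i,j,n$, and put $q(w)=T(w)_{ji}$ on $E^n$. For $k\ge0$, let $q_k(w)$ be the infimum of $q$ over the box of level $(n,k)$ containing $w$, and let $q_{-1}=0$. Then $q_k$ increases to $q$ almost everywhere, and*

$$\int(q_k-q_{k-1})\,d\nu^n\le Ce^{-c(n+k)},\tag{13}$$

*with constants independent of $i,j,n,k$.*

**Proof.** The sequence increases because $q\ge0$ and the partitions are nested. Put $\eta=2^{-k/4}$. Call $w\in E^n$ *clear* if $p(w)\ge\eta$ and every nonempty subword $u$ satisfies $|\ell(u)-\varepsilon|\ge\eta$ and $|r(u)-\varepsilon|\ge\eta$. By (7) and Markov's inequality,
$$P(X_{[0,n)}\text{ is not clear})\le\eta+Cn^4\eta^{1/2}.$$
Since $q\le\Gamma p$, the words which are not clear contribute at most $Cn^4\eta^{1/2}$ to $\int q\,d\nu^n$.

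Let $w$ be clear, and let $\tilde w$ lie in the same box. Corresponding subwords satisfy
$$\|\tau(u)-\tau(\tilde u)\|\le C^n\eta^4,\qquad p(u)\ge\kappa^{-n}\eta.$$
Suppose that $\eta<C_1^{-n}$ for a sufficiently large constant $C_1$. Then $p(\tilde u)>0$, and
$$M(u)-M(\tilde u)=\frac{\tau(u)-\tau(\tilde u)+\big(p(\tilde u)-p(u)\big)M(\tilde u)}{p(u)}$$
has norm at most $C^n\eta^3$. The quantities $\ell$ and $r$ are Lipschitz functions of the bounded matrix $M$, so they change by less than $\eta$. Every test of Definition 3 therefore has the same outcome for $w$ and for $\tilde w$. Hence $h(w)=h(\tilde w)$, and $|q(w)-q(\tilde w)|\le C^n\eta^4$. Altogether,

$$\int(q-q_k)\,d\nu^n\le C^n2^{-k/8}.\tag{14}$$

If $\eta\ge C_1^{-n}$, then (14) holds after enlarging $C$, because $\int q\,d\nu^n\le\Gamma$. Convergence follows from (14).

By (8) and (14), the left side of (13) is bounded both by $Ce^{-cn}$ and by $C^n2^{-k/8}$. A geometric mean with sufficiently small weight on the second bound gives (13). □

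**Proof of Proposition 2.** Assume first that $X$ is ergodic.

*Step 1. The chain.* A *tile* is a tuple $\gamma=(i,j,n,k,Q)$, where $Q=Q_0\times\cdots\times Q_{n-1}$ is a box of level $(n,k)$ for which the weight
$$b_\gamma=\int_Q(q_k-q_{k-1})\,d\nu^n$$
is positive. Here $q=T(\cdot)_{ji}$. We say that $\gamma$ has length $n_\gamma=n$ and leads from index $i$ to index $j$. The function $q_k-q_{k-1}$ is constant on $Q$. So Proposition 8 gives, on $E^n$,

$$T(w)_{ji}\,\nu^n(dw)=\sum_\gamma b_\gamma\prod_{t<n}\nu(dx_t\mid Q_t),\tag{15}$$

where the sum runs over the tiles of length $n$ from $i$ to $j$.

The hidden states are the pairs $(\gamma,t)$ with $0\le t<n_\gamma$. State $(\gamma,t)$ emits according to $\nu(\cdot\mid Q_t)$ and moves on to $(\gamma,t+1)$, unless the tile is finished. When a tile ending at index $i$ is finished, the chain draws a tile $\gamma$ from $i$ to some $j$ with probability
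$$b_\gamma\,\hat g_j/\hat g_i,$$
and moves to $(\gamma,0)$. These probabilities sum to one because $\hat g\bar T=\hat g$. The chain is irreducible because $\bar T>0$.

Since $\bar T\hat f=\hat f$, the numbers $m_\gamma=\hat g_jb_\gamma\hat f_i$ form a stationary law for the sequence of tiles. By (13), $\bar n=\sum_\gamma m_\gamma n_\gamma$ is finite. Hence $\pi_{(\gamma,t)}=m_\gamma/\bar n$ is a stationary law for the chain.

*Step 2. The output.* Start the chain in $(\gamma,0)$ with probability $m_\gamma$. The factors $\hat g_j/\hat g_i$ telescope. By (15), the words emitted by the first $m$ tiles therefore have the density (9). Thus the output has the law of $X_{[0,\infty)}$ given $0\in S$.

Now shift both processes by a time chosen uniformly from $[0,N)$, and let $N\to\infty$. The initial law of the chain converges to $\pi$ in total variation, since the chain is irreducible and positive recurrent. On the other side, the probability of each cylinder converges to its probability under $X$, by the ergodic theorem and dominated convergence. So the stationary chain generates $X$.

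*Step 3. Return times.* The return time to $(\gamma,t)$ is the total length of the tiles drawn until $\gamma$ is drawn again. From every index, $\gamma$ occurs among the next two tiles with probability at least some $\beta>0$. By (13), the length of the next tile has an exponential moment, uniformly in the index. Thus, for every $m\ge1$, the return time exceeds $N$ with probability at most
$$(1-\beta)^m+C^{2m}e^{-cN}.$$
Taking $m$ to be a small multiple of $N$ gives an exponential tail.

*Step 4. Entropy.* The states whose tile has level $(n,k)$ number at most $d^2ne^{Cn(k+1)}$. By (13), their total probability is at most $Cne^{-c(n+k)}$. So the level has finite entropy. The conditional entropy of the state given its level is at most $C\sum_{n,k}n^2(k+1)e^{-c(n+k)}$, which is finite.

*Step 5. Aperiodicity.* If $X$ is mixing, so is $(X,\xi)$. Hence $P(0\in S,N\in S)>0$ for all large $N$. By (9), every large $N$ is then a sum of lengths $n$ with $\int_{E^n}T\,d\nu^n\ne0$. Each of these matrices is strictly positive, so there is a tile of each such length from index $1$ to index $1$. Thus there are closed paths of all large lengths, and the chain is aperiodic.

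*Step 6. The non-ergodic case.* Apply the ergodic case to each of the finitely many components in Proposition 5. Take the disjoint union of the resulting chains, with the weights of the components. □

**Proof of Proposition 1.** If $E$ is finite, the cells of some fixed dyadic level $k_0$ are single points, and no tiles have $k>k_0$. In each ergodic component there are then at most $e^{Cn}$ states with tile length $n$. Their total probability is at most $Cne^{-cn}$. By Hölder's inequality,
$$\sum_z\pi_z^s\le\sum_ne^{Cn(1-s)}(Cne^{-cn})^s,$$
which is finite for $s<1$ close to $1$.

To make the emissions deterministic, return to the original alphabet and replace $Z_n$ by the pair $(Z_n,X_n)$. This is again a stationary Markov chain. The sum above grows by a factor of at most $|E|$. Each new return time is a sum of a geometric number of independent old return times, so it has an exponential moment. □

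## 5 Regeneration and continuous time.

Proposition 2 makes the theory of recurrent Markov chains available for finite-dimensional processes.

**Proposition 9** *Let $(X_n)$ be stationary, ergodic and finite-dimensional.*

1. *On a suitable probability space there are random times $0\le R_0<R_1<\cdots$ such that the words $X_{[0,R_0)},X_{[R_0,R_1)},\ldots$ are independent. From the second word on they are identically distributed, and their length has an exponential moment.*
2. *If $X$ is mixing and $E$ is finite, then the two-sided extension of $X$ is a finitary factor of an i.i.d. process, with a coding radius that has exponential tails.*
3. *If $X$ is mixing and $u:E\to\mathbb R$ is bounded and measurable with $\mathbb Eu(X_0)=0$, then $(u(X_n))$ can be coupled with i.i.d. centered, possibly degenerate, Gaussian variables $(\zeta_n)$ such that $\sum_{t<n}(u(X_t)-\zeta_t)=O(\log n)$ almost surely.*

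**Proof.** *1.* Take the successive visits of $Z$ to a fixed state.

*2.* Angel and Spinka [1] prove this conclusion for every stationary, irreducible, aperiodic countable chain with exponential return times. Apply their theorem to the chain of Proposition 1, which inherits irreducibility and aperiodicity from Proposition 2.

*3.* Merlevède and Rio [15] prove this approximation for bounded centered functions of a stationary, aperiodic, Harris recurrent, geometrically ergodic chain with a one-step minorization, on a countably generated state space. The chain $(Z_n,u(X_n))$ has the atoms $\{z\}\times\mathbb R$. Their return times have exponential moments, so it is geometrically ergodic [16, chapter 15]. □

**Remark 2** *Repeat a fixed measurement on a quantum system with a $D$-dimensional Hilbert space, starting from an invariant density matrix. The outcomes satisfy (1), with $V$ the space of Hermitian matrices and $\sigma$ the trace. They form a stationary process of dimension at most $D^2$. Thus every such record, even with continuous outcomes, can be generated exactly by a stationary classical machine whose memory is discrete and has finite entropy.*

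Because the value space in Proposition 2 is arbitrary, the result also applies to the continuous-time processes of [11]. Their dimension is that of the span of the measures

$$B\mapsto P\big(A\cap\{(X_{t+s})_{s\ge0}\in B\}\big),\tag{16}$$

where $t\ge0$ and $A=\{X_{t_1}\in A_1,\ldots,X_{t_k}\in A_k\}$ with all $t_i<t$.

**Proposition 10** *Let $(X_t)_{t\ge0}$ be stationary and finite-dimensional, with arbitrary values, and let $b>0$. Then the sequence of path segments $Y_n=(X_{nb+s})_{0\le s<b}$ has a stationary countable hidden Markov model as in Proposition 2.*

**Proof.** Give $E^{[0,b)}$ the product $\sigma$-algebra. The span of the measures (16) is finite-dimensional, hence closed in total variation. For $t=nb$, the events $A$ for which (16) lies in this span therefore form a Dynkin system. This system contains the cylinders before time $t$, and so contains all events determined by $Y_0,\ldots,Y_{n-1}$. Thus $Y$ is finite-dimensional, and Proposition 2 applies. □

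**Remark 3** *One cannot ask instead for a hidden chain in continuous time, for a reason known from phase-type distributions [17]. Consider the stationary alternating renewal process with holding density $2e^{-t}(1-\cos t)$. Translates of this density span a three-dimensional space, so the process has dimension at most six. For a function of a non-explosive countable chain with finite rates, a holding time is a countable mixture of finite sums of independent exponential variables. Its density is bounded below by a continuous function which is positive on $(0,\infty)$. The density above vanishes at $2\pi$.*

## 6 Hidden states and the predictor space.

When a process has a finite hidden Markov model, Heller's cone [10] yields one whose states are represented by vectors of the predictor space. One might expect to prove Proposition 1 in the same way, using a cone with countably many generators. The following example rules this out.

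Let $E=\{1,2,3\}$, let $R$ be a rotation of the plane by an irrational multiple of a full turn, and put

$$K_1=\frac1{\sqrt{10}}\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad K_2=\frac1{\sqrt{10}}\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad K_3=\frac R{\sqrt2}.$$

On the symmetric $2\times2$ matrices, define $\tau_a\rho=K_a\rho K_a^{\mathsf T}$, $\sigma=\operatorname{tr}$ and $v_0=I/2$. Since $\sum_aK_a^{\mathsf T}K_a=\sum_aK_aK_a^{\mathsf T}=I$, this is an OOM of a stationary process.

**Proposition 11** *This process has no stationary countable hidden Markov model in which all the functions $\bar b\mapsto P(X_1\ldots X_{|\bar b|}=\bar b\mid Z_0=z)$ belong to the predictor space.*

**Proof.** Every function in the predictor space has the form $\bar b\mapsto\operatorname{tr}\tau_{\bar b}\rho$ with $\rho$ symmetric. After multiplication by $2^m(5/2)^n$, its value at the word $3^m1^n$ tends to $(R^m\rho R^{-m})_{11}$ as $n\to\infty$. The powers of $R$ are dense among the rotations. So the function determines $\rho$, and $\rho$ is positive semidefinite if the function is nonnegative.

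Suppose that such a model exists. Its states then give positive semidefinite matrices $\rho_z$ of trace one. With $t(z,a,z')=P(Z_1=z',X_1=a\mid Z_0=z)$, the Markov property gives

$$K_a\rho_zK_a^{\mathsf T}=\sum_{z'}t(z,a,z')\rho_{z'}.\tag{17}$$

The function $\sqrt{\det}$ is concave and homogeneous of degree one on positive semidefinite $2\times2$ matrices. Hence
$$\sum_{z'}t(z,a,z')\sqrt{\det\rho_{z'}}\le|\det K_a|\sqrt{\det\rho_z}.$$
Sum over $a$ and average over $z$ with weights $\pi_z$. Since $\sum_a|\det K_a|=9/10$, stationarity forces $\det\rho_z=0$ for all $z$. Thus each $\rho_z$ is the projection onto a line.

The left side of (17) now has rank one. So a transition which emits $a$ maps the line of $z$ to its image under $K_a$. Let $m(y)$ be the total stationary probability of the states whose line is spanned by $y$. For a unit vector $y$, stationarity gives

$$m(y)=\sum_a\frac{m(K_a^{-1}y)}{|K_a^{-1}y|^2}\le\sum_a|K_a^{\mathsf T}y|^2\,m(K_a^{-1}y).$$

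The inequality holds because $1=\langle K_a^{\mathsf T}y,K_a^{-1}y\rangle\le|K_a^{\mathsf T}y|\,|K_a^{-1}y|$. The weights $|K_a^{\mathsf T}y|^2$ are positive and sum to one. Therefore, if $y$ spans a line of maximal mass, so does $R^{-1}y$. This produces infinitely many lines of the same positive mass, which is impossible. □

**Remark 4** *Jaeger [11, Remark 1] distinguishes an observer's states of knowledge, which are vectors of the predictor space, from states of the observed system. For stationary finite-dimensional sequences, Proposition 2 shows that discrete system states always exist. Proposition 11 shows that they cannot always be found among the predictors. The states of section 4 avoid this obstacle because they contain a commitment about the letters still to come in the current piece.*

## 7 Conclusion.

Finite-dimensional OOMs describe more processes than finite hidden Markov models do. For stationary sequences, we have shown that this gain never takes them beyond stationary countable hidden Markov models with exponential return times and finite state entropy. For finite alphabets, the number of bits which an exact generator must hold has an exponential tail.

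The following questions are not settled here.

- Can every non-stationary finite-dimensional process be generated by a time-homogeneous countable hidden Markov model whose state entropy is bounded uniformly in time?
- Which stationary finite-dimensional processes in continuous time are generated by countable continuous-time chains? Remark 3 shows that some condition is needed.
- Our choices of $(\psi_*,\varphi_*)$ and $L$ rest on limit arguments. How efficiently can the hidden chain be computed from the observable operators?
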